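\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\ten}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A short proof of the sample complexity bound\\ for Lasso under ultra-sparse conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Lasso with a Gaussian sensing matrix, $N$ regressors, a true support of fixed size $d$, and $M\sim\alpha\log N$ observations. Okajima, Meng, Takahashi and Kabashima found that the false positives can vanish only if $\alpha\ge\alpha_C$, where $\alpha_C$ is determined by the residual of an oracle Lasso that knows the support. Their derivation assumes a free energy formula obtained by the replica method. We give an unconditional proof in about a dozen lines, using only the first-order optimality condition, a Gaussian tail estimate and Chebyshev's inequality. The proof shows more: for $\alpha<\alpha_C$, a false positive occurs with probability tending to one. The necessary conditions for partial and perfect support recovery follow quickly. We also show that $\alpha_C$ is sharp and compute it in closed form, in agreement with the published simulations.
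\end{abstract}

\section{Introduction}

When a model has far more candidate variables than observations, a basic question is how many observations it takes to keep the irrelevant variables out of the estimate. The standard setting for this question is the linear model
\begin{equation}
  \bm y=\A\bm x^0+\bm\xi ,
\end{equation}
in which $\A\in\mathbb R^{M\times N}$ is known, $\bm\xi$ is noise, and $\bm x^0$ has $d$ nonzero entries. The Lasso estimator $\hat{\bm x}_\lambda(\A,\bm y)$ \citep{Tibshirani96} is a minimizer of
\begin{equation}\label{eq:lasso}
  L(\bm x):=\tfrac12\norm{\A\bm x-\bm y}^2+M\lambda\norm{\bm x}_1 .
\end{equation}

\citet{OMTK23}, hereafter OMTK, studied this estimator for Gaussian $\A$ in the \emph{ultra-sparse} case, where $d$ stays fixed as $N\to\infty$. Their main result on support recovery (Claim~3) says that, for $M=\alpha\log N$, the mean number of false positives can decay polynomially in $N$ only if $\alpha\ge\alpha_C$. It is stated as a claim because it rests on the replica method. The purpose of this paper is to prove it directly.

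\subsection{Contributions}

\begin{itemize}
  \item We prove Claim~3 of OMTK by an elementary argument. Their free energy formula and their assumption on its fixed point are removed from the hypotheses, and the conclusion is stronger (Section~\ref{sec:necessary}, Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:proofmain}.
  \item We deduce their necessary conditions for partial and perfect support recovery, Claims~4 and~5, including the strict inequality in Claim~4 (Section~\ref{sec:necessary}, Theorems~\ref{thm:partial} and~\ref{thm:perfect}).
  \item As a complement, we show that $\alpha_C$ cannot be increased and we give its value (Section~\ref{sec:threshold}, Proposition~\ref{prop:sharp}). This accounts for the four thresholds that OMTK estimated by simulation (Section~\ref{sec:numerics}).
\end{itemize}
We neither prove nor use the replica formulas themselves, which are Claims~1 and~2 of OMTK.

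\subsection{Related Work}

\paragraph{Replica method.}
The only earlier derivation of the bound that we know is that of OMTK. A replica symmetric calculation first produces four coupled equations, which involve an oracle Lasso with perturbed data and a perturbed penalty. Five lemmas then compare this problem with the unperturbed one. They concern the regularization path, the Lipschitz continuity of the fit, the extreme eigenvalues of Gaussian Gram matrices, and the sizes of the order parameters. None of these steps occurs in our proof of Theorem~\ref{thm:main}.

\paragraph{Primal-dual witness.}
The study of variable selection through the optimality conditions of \eqref{eq:lasso} is classical \citep{MB06,ZY06}. The idea we use is that of \citet{Wainwright09}: solve the Lasso on the true support, condition on the data of that problem, and test the other columns against its residual. OMTK remark that their threshold resembles this construction, but do not use it in their proof. Wainwright's necessary condition concerns recovery of the \emph{signed} support under Gaussian noise, and allows correlated designs. Its proof writes the residual explicitly in terms of the true signs, estimates its norm through inverse Wishart moments, and then controls the mean and the fluctuations of a Gaussian maximum. \citet{CG26} follow the same scheme for heterogeneous Gaussian noise. \citet{Dossal12} prove sufficient conditions for partial and perfect recovery under bounded noise, and sketch the converse for noiseless sign recovery. \citet{Su18} uses the Lasso on the true support to locate the first false positive along the path, when $d$ is at least of order $M$.

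The absence of false positives does not determine the signs of the estimator, so the formula in terms of the true signs does not apply to our problem. Our observation is that no formula is needed. The threshold $\alpha_C$ is defined by the norm of the residual, and this norm is all that the conditioning step uses. Independence of the columns then replaces the analysis of the maximum by a product of probabilities.

\subsection{Preliminaries}

The entries of $\A$ are i.i.d.\ standard Gaussian, and $\bm a_j$ is its $j$-th column. The noise $\bm\xi$ is independent of $\A$; its entries need not be independent or Gaussian. The signal $\bm x^0$ is deterministic, with support $S$ of size $d$, and $\tN:=N-d$. A subscript $S$ selects the columns or entries indexed by $S$, and $\norm{\cdot}$ is the Euclidean norm. In all limits, $d$ and $\lambda>0$ are fixed, $N\to\infty$, and
\[
  M/\log N\to\alpha\in(0,\infty).
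\]
We take $M>d+1$, so that $\A_S$ has full column rank almost surely. The \emph{oracle estimator} $\bm u:=\hat{\bm x}_\lambda(\A_S,\bm y)$ is then unique. Its residual and mean squared residual are
\[
  \bm r:=\bm y-\A_S\bm u,\qquad s:=\norm{\bm r}^2/M .
\]
The variable $s$ is written $s^{(M)}_\lambda$ by OMTK. For the full problem, any measurable choice of minimizer will do. The number of false positives is $\FP:=\#\bigl(\supp\hat{\bm x}_\lambda(\A,\bm y)\setminus S\bigr)$, and $\av{\FP}$ is its expectation. As in OMTK, an event holds \emph{w.a.h.p.} if it fails with probability $O(N^{-c})$ for some $c>0$, and \emph{w.p.a.1} if it fails with probability $o(1)$.

\section{Direct analysis}

\subsection{Outline of the argument}

If there is no false positive, then Lasso coincides with the oracle, and every column outside $S$ must satisfy $|\bm a_j^\ten\bm r|\le M\lambda$. The oracle does not depend on these columns, so given its data the $\tN$ inner products are independent Gaussians of variance $Ms$. The largest is about $\sqrt{2Ms\log N}$, which exceeds $M\lambda$ when $\alpha<2s/\lambda^2$.

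\subsection{Necessary conditions for support recovery}\label{sec:necessary}

We keep parts B and C of Assumption~1 of OMTK, with their labels and with the limits that appear in their claims. Part A concerns the replica equations and is dropped.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
  \item[\textbf{B:}] $\E s\to\bar s_\lambda<\infty$ and $\operatorname{Var}s\to0$.
  \item[\textbf{C:}] $\Gamma^{(M)}:=\E\norm{\bm\xi}^2/M\to\Gamma<\infty$.
\end{itemize}
\end{assumption}

\begin{theorem}[Zero false positives]\label{thm:main}
Suppose that Assumption~\ref{ass}.B holds, and let
\begin{equation}\label{eq:alphaC}
  \alpha_C:=\frac{2\bar s_\lambda}{\lambda^2}.
\end{equation}
If $\alpha<\alpha_C$, then $\Pr[\FP\ge1]\to1$. Consequently, if $\av{\FP}=O(N^{-c})$ for some $c>0$, or merely $\av{\FP}\to0$, then $\alpha(1+\epsilon)>\alpha_C$ for every $\epsilon>0$.
\end{theorem}

The arXiv statement of Claim~3 of OMTK prints the threshold as $\bar s_\lambda/(2\lambda^2)$, whereas their proof, their Table~1 and their Claim~5 use \eqref{eq:alphaC}. Since \eqref{eq:alphaC} is the larger constant, Theorem~\ref{thm:main} covers both versions.

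\begin{theorem}[Partial support recovery]\label{thm:partial}
Suppose that Assumption~\ref{ass}.B holds. If $\Pr[\FP\ge1]=O(N^{-c})$ with $c>0$, then $\alpha\ge(1+c)\alpha_C$. In particular, if $\supp\hat{\bm x}_\lambda(\A,\bm y)\subseteq S$ w.a.h.p., then $\alpha>\alpha_C$.
\end{theorem}

\begin{theorem}[Perfect support recovery]\label{thm:perfect}
Suppose that Assumption~\ref{ass} holds. If $\supp\hat{\bm x}_\lambda(\A,\bm y)=S$ w.a.h.p., or merely w.p.a.1, then for every $\epsilon>0$,
\[
  \alpha(1+\epsilon)>2\Bigl(d+\frac{\Gamma}{\lambda^2}\Bigr).
\]
\end{theorem}

These theorems concern the actual Lasso estimator. OMTK identify $\av{\FP}$ with its replica prediction, so their Claim~3 could also be read as a statement about the solutions of the replica equations. Appendix~\ref{app:replica} gives a short proof under that reading as well.

\subsection{Assessment of the threshold}\label{sec:threshold}

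The next result is not needed for the theorems above. It is proved in Appendix~\ref{app:sharp}.

\begin{proposition}[Sharpness and value of $\alpha_C$]\label{prop:sharp}
Suppose that Assumption~\ref{ass}.B holds.
\begin{itemize}
  \item[(a)] If $\alpha>\alpha_C$, then $\FP=0$ w.p.a.1.
  \item[(b)] If Assumption~\ref{ass}.C also holds and $\bm x^0_S$ does not depend on $N$, then
  \begin{equation}\label{eq:closed}
    \alpha_C=\frac{2\Gamma}{\lambda^2}+2\sum_{i\in S}\min\Bigl\{1,\frac{(x_i^0)^2}{\lambda^2}\Bigr\}.
  \end{equation}
\end{itemize}
\end{proposition}

\section{Comparison with numerical experiments}\label{sec:numerics}

We ran no new simulations. Table~\ref{tab} compares \eqref{eq:closed} with the Monte Carlo estimates in Table~1 of OMTK, which use Gaussian noise of variance $\Gamma=\sigma^2$. The values agree to all reported digits. OMTK noticed that for $\bm x^0_S=(1,1,1)$ the estimates equal the bound $2(d+\Gamma/\lambda^2)$ for perfect recovery. By \eqref{eq:closed}, this happens exactly when $|x_i^0|\ge\lambda$ for all $i\in S$.

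\begin{table}[ht]
\centering
\caption{Estimated and exact values of $\alpha_C$.}\label{tab}
\medskip
\begin{tabular}{c|c||c|c}
$\bm x^0_S$ & $(\lambda,\sigma^2)$ & OMTK & Formula \eqref{eq:closed}\\ \hline
$(1,1,1)$ & $(0.5,\,0)$ & $6.00$ & $6$\\
$(1,1,1)$ & $(0.5,\,0.5)$ & $10.0$ & $10$\\
$(1/3,2/3,1)$ & $(0.5,\,0)$ & $4.89$ & $44/9$\\
$(1/3,2/3,1)$ & $(0.5,\,0.5)$ & $8.89$ & $80/9$
\end{tabular}
\end{table}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Let $z\sim\mathcal N(0,1)$ and $p(t):=\Pr\bigl[\sqrt{Mt}\,|z|>M\lambda\bigr]$, a nondecreasing function of $t\ge0$. For $v\ge0$ we have $\frac12e^{-(v+1)^2/2}\le\Pr[|z|>v]\le2e^{-v^2/2}$, by integrating the density over $v<|z|<v+1$ and by the Chernoff bound. Taking $v=\lambda\sqrt{M/t}$ gives, for each fixed $t>0$,
\begin{equation}\label{eq:tail}
  \tN p(t)=N^{1-\alpha\lambda^2/(2t)+o(1)} .
\end{equation}

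If $\FP=0$, the minimizer of \eqref{eq:lasso} is supported in $S$, so it solves the oracle problem and its residual is $\bm r$. The one-sided derivatives of $L$ at this point along a coordinate $j\notin S$ are $M\lambda\pm\bm a_j^\ten\bm r$. They are nonnegative, so
\[
  |\bm a_j^\ten\bm r|\le M\lambda\qquad\text{for all }j\notin S .
\]
Now $\bm r$ is a function of $(\A_S,\bm\xi)$, which is independent of the columns outside $S$. Given $(\A_S,\bm\xi)$, these $\tN$ inner products are therefore i.i.d.\ $\mathcal N(0,Ms)$, and
$\Pr[\FP=0\mid\A_S,\bm\xi]\le(1-p(s))^{\tN}\le e^{-\tN p(s)}$. Hence, for every $t>0$,
\begin{equation}\label{eq:key}
  \av{\FP}\ \ge\ \Pr[\FP\ge1]\ \ge\ \Pr[s\ge t]\,\bigl(1-e^{-\tN p(t)}\bigr).
\end{equation}

If $\alpha<\alpha_C$, choose $t$ with $\alpha\lambda^2/2<t<\bar s_\lambda$. The first factor on the right of \eqref{eq:key} tends to one by Chebyshev's inequality and Assumption~\ref{ass}.B, and the second tends to one by \eqref{eq:tail}. Thus $\Pr[\FP\ge1]\to1$, and $\av{\FP}\to0$ is possible only if $\alpha\ge\alpha_C$. \qed

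\subsection{Proof of Theorem~\ref{thm:partial}}

Since $\alpha>0$, we may assume $\bar s_\lambda>0$. Fix $0<t<\bar s_\lambda$. As $\Pr[s\ge t]\to1$, \eqref{eq:key} gives $1-e^{-\tN p(t)}=O(N^{-c})$, and so $\tN p(t)=O(N^{-c})$. By \eqref{eq:tail}, $\alpha\lambda^2/(2t)\ge1+c$. Now let $t\uparrow\bar s_\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:perfect}}\label{sec:proofperfect}

We split the residual orthogonally, as do \citet{Wainwright09}, \citet{Dossal12} and OMTK. Put
\[
  \G:=\A_S^\ten\A_S/M,\qquad \bm g:=\A_S^\ten\bm r/M .
\]
Since $d$ is fixed, $\G\to\Id$ in probability by the law of large numbers. The optimality conditions of the oracle problem are
\begin{equation}\label{eq:kkt}
  |g_i|\le\lambda\quad(i\in S),\qquad g_i=\lambda\sgn u_i\quad\text{if }u_i\ne0 .
\end{equation}
Let $\Proj$ be the orthogonal projection onto the column space of $\A_S$. Then $(\Id-\Proj)\bm r=(\Id-\Proj)\bm\xi$ and $\norm{\Proj\bm r}^2=M\bm g^\ten\G^{-1}\bm g$. The matrix $\Proj$ is independent of $\bm\xi$, has trace $d$, and has a rotation invariant law, so $\E\Proj=(d/M)\Id$ and
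\begin{equation}\label{eq:split}
  \E s=\Bigl(1-\frac dM\Bigr)\Gamma^{(M)}+\E\bigl[\bm g^\ten\G^{-1}\bm g\bigr].
\end{equation}
Under perfect recovery, Lasso coincides with the oracle and every $u_i$ is nonzero, so $\norm{\bm g}^2=d\lambda^2$. If this holds w.p.a.1, the nonnegative variable $\bm g^\ten\G^{-1}\bm g$ tends to $d\lambda^2$ in probability. Fatou's lemma and \eqref{eq:split} then give $\bar s_\lambda\ge\Gamma+d\lambda^2$. Since also $\Pr[\FP\ge1]\to0$, Theorem~\ref{thm:main} yields $\alpha\ge\alpha_C\ge2(d+\Gamma/\lambda^2)$. \qed

\section{Conclusion}

The sample complexity bounds that OMTK obtained by the replica method hold rigorously. They come from the single inequality \eqref{eq:key}, which expresses the independence of the oracle residual from the irrelevant columns. This argument decides whether a false positive occurs, but it does not describe the estimator once false positives are present. The replica formulas make detailed predictions in that regime, and we leave their justification open.

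\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\noindent Nothing below is used in the proofs of Theorems~\ref{thm:main}--\ref{thm:perfect}.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Part (a).}
This is the sufficiency half of the primal-dual witness construction. Let $\bar{\bm x}\in\mathbb R^N$ be $\bm u$ extended by zeros. By \eqref{eq:kkt}, $\bm r^\ten\A\bar{\bm x}=M\lambda\norm{\bar{\bm x}}_1$. Expanding the square in \eqref{eq:lasso} therefore gives
\[
  L(\bm x)-L(\bar{\bm x})=\tfrac12\norm{\A(\bm x-\bar{\bm x})}^2+\sum_{j=1}^N\bigl(M\lambda|x_j|-x_j\,\bm a_j^\ten\bm r\bigr).
\]
Suppose that $|\bm a_j^\ten\bm r|<M\lambda$ for all $j\notin S$. Then every summand is nonnegative, and it is positive if $j\notin S$ and $x_j\ne0$. Every minimizer is then supported in $S$. Choose $t$ with $\bar s_\lambda<t<\alpha\lambda^2/2$. The events $|\bm a_j^\ten\bm r|=M\lambda$, $j\notin S$, have probability zero, so a union bound given $(\A_S,\bm\xi)$ yields
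\[
  \Pr[\FP\ge1]\le\Pr[s>t]+\tN p(t).
\]
Both terms vanish, by Chebyshev's inequality and \eqref{eq:tail}.

\paragraph{Part (b).}
We use the notation of Section~\ref{sec:proofperfect}. The argument is the usual limit of Lasso in fixed dimension; compare \citet{KF00}. The vector $\bm w:=\A_S^\ten\bm\xi/M$ satisfies $\E\norm{\bm w}^2=d\,\Gamma^{(M)}/M\to0$. Since $\bm g=\G(\bm x^0_S-\bm u)+\bm w$ and $\bm g$ is bounded,
\[
  \bm u+\bm g-\bm x^0_S=\G^{-1}\bm w+(\Id-\G^{-1})\bm g\to\bm 0\quad\text{in probability}.
\]
By \eqref{eq:kkt}, $|g_i|=\min\{\lambda,|u_i+g_i|\}$. Hence
\[
  \bm g^\ten\G^{-1}\bm g\to\sum_{i\in S}\min\{\lambda^2,(x_i^0)^2\}\quad\text{in probability}.
\]
The left side lies between $0$ and $s$, and $\E s^2$ is bounded for large $N$ by Assumption~\ref{ass}.B. The expectations therefore converge too, by uniform integrability. Substituting in \eqref{eq:split} gives $\bar s_\lambda=\Gamma+\sum_{i\in S}\min\{\lambda^2,(x_i^0)^2\}$, which is \eqref{eq:closed}. \qed

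\section{The same bound for the replica prediction}\label{app:replica}

Let $\bm r_\mu(\bm v):=\bm v-\A_S\hat{\bm x}_\mu(\A_S,\bm v)$, so that $\bm r=\bm r_\lambda(\bm y)$. Put $\Lambda:=(M\lambda)^2$, and let $D\bm z$ be the standard Gaussian measure on $\mathbb R^M$. OMTK predict $\av{\FP}=\E F$, where
\[
  F:=\tN\erfc\Bigl(\sqrt{\Lambda/(2\hat\chi)}\Bigr)=\tN p(\hat\chi/M)
\]
and $(Q,\hat Q,\chi,\hat\chi)\in(0,\infty)^4$ is a function of $(\A_S,\bm y)$ that solves
\begin{gather}
  Q\hat Q^2=(\Lambda+\hat\chi)F-\tN\sqrt{2\Lambda\hat\chi/\pi}\;e^{-\Lambda/(2\hat\chi)},\label{eq:R1}\\
  \chi\hat Q=F,\qquad(1+\chi)\hat Q=M-\bar d,\label{eq:R2}\\
  (1+\chi)^2\hat\chi=\int D\bm z\,\norm{\bm r_{(1+\chi)\lambda}(\bm y+\sqrt Q\bm z)}^2.\label{eq:R3}
\end{gather}
Here $\bar d:=\int D\bm z\,\norm{\hat{\bm x}_{(1+\chi)\lambda}(\A_S,\bm y+\sqrt Q\bm z)}_0\le d$.

\begin{proposition}\label{prop:replica}
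Suppose that Assumption~\ref{ass}.B holds and $\alpha<\alpha_C$. For any measurable positive solution of \eqref{eq:R1}--\eqref{eq:R3}, unique or not, $\Pr[F>1]\to1$. In particular, $\E F$ does not tend to zero.
\end{proposition}

We need two standard facts (for the first, see \citealp{TT12}), whose proofs we include.

\begin{lemma}\label{lem:residual}
The residual $\bm r_\mu(\bm v)$ is $1$-Lipschitz in $\bm v$, and its norm is nondecreasing in $\mu>0$.
\end{lemma}

\begin{proof}
Let $\bm b,\bm b'$ be the minimizers for $(\mu,\bm v)$ and $(\mu',\bm v')$, with residuals $\bm e,\bm e'$. If $\mu=\mu'$, then $\A_S^\ten\bm e$ and $\A_S^\ten\bm e'$ are subgradients of $M\mu\norm{\cdot}_1$ at $\bm b$ and $\bm b'$. Thus $(\bm e-\bm e')^\ten\A_S(\bm b-\bm b')\ge0$, that is, $\norm{\bm e-\bm e'}^2\le(\bm e-\bm e')^\ten(\bm v-\bm v')$. The Cauchy--Schwarz inequality gives the first assertion. If $\bm v=\bm v'$, divide each objective by its regularization parameter, compare its values at $\bm b$ and $\bm b'$, and add the two inequalities. The penalties cancel, leaving $(1/\mu-1/\mu')(\norm{\bm e}^2-\norm{\bm e'}^2)\le0$.
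\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replica}]
Work on the event $F\le1$, and put $m:=M-d-1$. By \eqref{eq:R2}, $\hat Q=M-\bar d-F\ge m$ and $\chi\le1/m$. By \eqref{eq:R1} and the inequality $\erfc(x)\le e^{-x^2}/(x\sqrt\pi)$, we have $Q\le\hat\chi F/\hat Q^2\le\hat\chi/m^2$. Lemma~\ref{lem:residual} gives, for every $\bm z$,
\[
  \sqrt{Ms}=\norm{\bm r_\lambda(\bm y)}\le\norm{\bm r_{(1+\chi)\lambda}(\bm y+\sqrt Q\bm z)}+\sqrt Q\,\norm{\bm z}.
\]
Taking norms in $L^2(D\bm z)$ and using \eqref{eq:R3},
\[
  \sqrt{Ms}\le(1+\chi)\sqrt{\hat\chi}+\sqrt{MQ}\le\kappa_M\sqrt{\hat\chi},\qquad\kappa_M:=1+\frac{1+\sqrt M}{m}\to1 .
\]
Fix $t$ with $\alpha\lambda^2/2<t<\bar s_\lambda$. For large $N$, \eqref{eq:tail} gives $\tN p(t)>1$, so $F\le1$ forces $\hat\chi/M<t$. Hence $\Pr[F\le1]\le\Pr[s<\kappa_M^2t]$, which tends to zero by Chebyshev's inequality.
\end{proof}

\end{document}
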